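# The Round Complexity of Truthful Distributed Allocation with XOS and Subadditive Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many rounds of communication are needed to allocate $m$ resources among $k$ selfish agents. For honest agents with subadditive valuations, $O(\log m)$ rounds of polynomial communication are known to give a polylogarithmic approximation of the optimal benefit. Dobzinski, Nisan and Oren asked whether a truthful mechanism can do the same for XOS valuations.

We show that it cannot. For XOS agents and $m=k^3$, every truthful mechanism with polynomial communication and polylogarithmic approximation ratio needs $\tilde\Omega(k)$ rounds. Thus the known mechanisms that visit the agents one at a time use a nearly optimal number of rounds. The bound holds even for truthfulness in expectation and for fractional allocations. With $k=m$ and polylogarithmically many rounds, truthfulness forces the ratio up to $\tilde\Omega(m^{1/6})$.

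For subadditive agents that need at most $L$ resources each, we prove a lower bound of $\tilde\Omega(L)$ rounds. We match it with a truthful $(1+\epsilon)$-approximate mechanism for fractional allocations, which takes $\tilde O(L/\epsilon)$ rounds for polynomially bounded values. It uses a shared blackboard and polynomial expected communication, but its local computation may be exponential in $L$.

## 1 Introduction

**1.1 Motivation** Awerbuch, Khandekar and Rao [AKR07] showed that agents who route flow in parallel, and who interact only through a shared billboard, can reach a nearly optimal multicommodity flow in $\tilde O(L)$ rounds. Here $L$ bounds the number of edges on a path. The convergence time is essentially independent of the number of agents, although the underlying linear program has exponentially many variables. Their paper assumes that all agents are honest, and leaves incentives aside.

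We ask whether fast convergence survives when the agents are selfish. We use the general form of the maximum-benefit problem, in which each agent has a private value for every *bundle* of edges. An agent that wants a single path is one example. Agents that can substitute some edges for others are another. With unit capacities, this problem is a combinatorial auction.

For subadditive agents, speed and truthfulness can each be obtained separately. Honest agents reach a polylogarithmic approximation in $O(\log m)$ rounds [DNO14]. Truthful mechanisms reach even better ratios, by offering the remaining edges to one agent after another [AKS21]. Dobzinski, Nisan and Oren [DNO14, §1.2] asked whether a truthful mechanism can reach a polylogarithmic approximation in logarithmically many rounds for XOS valuations.

Our main result is that it cannot, and that nearly one round per agent is necessary. We also show that the $\tilde O(L)$ convergence time of [AKR07] can be achieved truthfully on a shared blackboard. For truthful mechanisms this bound is the best possible, even if the agents are subadditive.

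**1.2 Distributed Computation Model** There are $k$ agents and a set $E$ of $m$ resources, which we call edges. Edge $e$ has an integer capacity $1\le c_e\le k$. Capacities are 1 everywhere except in Theorem 1.2 and its proof. Agent $i$ has a private monotone valuation $v_i:2^E\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. A valuation $v$ is

- *subadditive* if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$;
- *XOS* if it is a maximum of nonnegative additive functions, in which case it is also subadditive;
- *$L$-bounded* if every $S$ has a subset of at most $L$ edges with the same value as $S$.

An *integral allocation* gives the agents disjoint bundles. A *fractional allocation* gives each agent $i$ a distribution over bundles $S_i$, such that $\sum_i\Pr[e\in S_i]\le c_e$ for every $e$. Its *benefit* is $\sum_i\mathbb E\,v_i(S_i)$.

In each round, all agents simultaneously write messages on a blackboard that everyone can read. Public and private coins are allowed, and local computation is unrestricted. At the end, a referee computes a fractional allocation and payments from the blackboard and the public coins. The billboard of [AKR07] shows only the total flow on each edge. Our lower bounds therefore apply to it as well, provided that flows, including the final ones, are posted with polynomially many bits.

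A mechanism prescribes a strategy for each valuation. It is *truthful in expectation* if, whatever the valuations of the other agents, and provided that they follow their strategies, no agent can raise its expected value minus payment by following the strategy of another valuation. Dominant-strategy, ex-post Nash and universally truthful mechanisms all have this property.

**Complexity measures.** The *convergence time* $r\ge1$ is the maximum number of rounds. The *communication* is at most $B$ if the expected total number of bits written is at most $B$ on every profile of valuations. In the lower bounds, a mechanism has *approximation ratio* $\alpha$ if its expected benefit is always at least $1/\alpha$ times that of the best integral allocation. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log(mk/\epsilon)$.

**1.3 Our results** Figure 1 compares our results with existing work.

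| Reference | Agents | Truthful | Approximation | Rounds |
|---|---|---|---|---|
| [AKR07] | flows on paths of at most $L$ edges | no | $1+\epsilon$, fixed $\epsilon$ | $\tilde O(L)$ |
| [DNO14] | subadditive | no | polylog | $O(\log m)$ |
| [Ass17] | XOS | not required | polylog | $\Omega(\log m/\log\log m)$ |
| [AKS21] | subadditive | yes | $O((\log\log m)^3)$ | $O(k)$ |
| This paper | XOS | yes | polylog | $\tilde\Omega(k)$, $\tilde\Omega(\sqrt L)$, $\tilde\Omega(m^{1/3})$ |
| This paper | subadditive, $L$-bounded | yes | polylog | $\tilde\Theta(L)$ |
| This paper | any $L$-bounded | yes | $1+\epsilon$, fractional | $\tilde O(L/\epsilon)$ |

Figure 1: Convergence times with polynomial communication and polynomially bounded values. In each lower bound, the remaining parameters are suitable polynomials in the one displayed.

THEOREM 1.1. *There is an absolute constant $C$ for which the following holds. Let $\alpha\ge1$, $B\ge1$ and $D\ge2$ be integers, and let $k\ge C\alpha^3D\log D$ and $m\ge kL$. Consider $L$-bounded agents with integer values at most $3L$ that are either*

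1. *XOS, with $L\ge C\alpha^3D^2\log D$, or*
2. *subadditive, with $L\ge C\alpha^3D\log D$.*

*Every truthful-in-expectation mechanism for these agents with approximation ratio $\alpha$ and communication at most $B$ has convergence time*
$$r\ \ge\ \frac{D}{C\log(\alpha DB)}.$$

Taking $D$ as large as possible, and adding agents with zero valuations where needed, gives the following bounds.

COROLLARY 1.1. *A truthful-in-expectation mechanism with approximation ratio $\alpha$ and communication $\mathrm{poly}(m,k)$ needs*

- *$\tilde\Omega(k/\alpha^3)$ rounds for XOS agents, when $m=k^3$;*
- *$\tilde\Omega(m^{1/3}/\alpha^2)$ rounds for XOS agents, when $k=m$;*
- *$\tilde\Omega(L/\alpha^3)$ rounds for $L$-bounded subadditive agents, when $k=L$ and $m=L^2$.*

For example, honest XOS agents reach the ratio $m^{0.01}$ in a constant number of rounds [DNO14], whereas selfish ones need $\Omega(m^{0.3})$ rounds.

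For the upper bound, fix a public family of $\mathrm P\ge2$ admissible pairs $(i,S)$ with $S\ne\emptyset$, such as the paths available to each commodity. For $L$-bounded agents we admit all bundles of at most $L$ edges, so that $\log\mathrm P=\tilde O(L)$. Let OPT be the maximum benefit of a fractional allocation that uses only admissible pairs.

THEOREM 1.2. *Let $0<\epsilon\le1/4$, and suppose that all values lie in $\{0\}\cup[1,H]$ for a public bound $H$. The blackboard mechanism of §3.2 finds a fractional allocation of benefit at least $(1-3\epsilon)\mathrm{OPT}$ in*
$$O\!\left(\frac{\log\mathrm P}{\epsilon}\,\log\frac{mkH}{\epsilon}\right)$$
*rounds. For every outcome of the public coins, no agent gains from any deviation if the others follow the protocol. When all agents follow it, payments and utilities are nonnegative, and the expected number of bundles and values posted per round is $O(k(m+k)\log(mkH/\epsilon))$.*

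This mechanism uses one public random number for each admissible pair, and each agent examines all its admissible bundles. Unlike the algorithms of [AKR07], it is therefore not computationally efficient when $\mathrm P$ is exponential.

COROLLARY 1.2. *For $L$-bounded subadditive agents with polynomially bounded integer values, there is a truthful-in-expectation mechanism that finds an integral $O(\log m)$-approximate allocation in $\tilde O(L)$ rounds with polynomial expected communication.*

**1.4 Comparison with existing work** The study of rounds in combinatorial auctions began in [DNO14] and continued in [ANRW15, Ass17]. For polylogarithmic ratios, Assadi [Ass17] proved that $\Omega(\log m/\log\log m)$ rounds are necessary even for honest XOS agents. We know of no stronger earlier bound on rounds for truthful mechanisms.

Without a limit on rounds, Assadi, Khandeparkar, Saxena and Weinberg [AKSW20] separated truthful from non-truthful polynomial communication by a constant factor for two XOS agents. Their proof builds on [Dob16]. Other lower bounds concern the more restrictive dominant-strategy mechanisms [DRV22, Qiu26], or mechanisms limited to value queries [DV11]. A polynomial gap for XOS agents in the communication model has to involve a further restriction, such as rounds, because of [AKS21].

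Our lower bound uses three known ideas:

- hiding a good bundle among decoys that collide [DNO14, Ass17];
- multiparty round elimination [ANRW15, Ass17];
- adding a constant to a valuation to make it subadditive, as in [DNS10].

The new step is a reduction in which truthfulness forces the mechanism to solve a hard problem that is irrelevant to its approximation ratio. The hard valuations have exponentially long descriptions. Theorem 1.1 thus says nothing about commodities that are specified by just a source, a sink and a benefit in a public graph.

Our mechanism applies VCG payments to a linear program, as in Lavi and Swamy [LS11]. Perturbing the objective at random so that it can be optimized exactly is an idea of Dughmi and Roughgarden [DR14]. The price update is a multiplicative form of the boxstep method [MHB75], and Lemma 3.3 is a net argument in the spirit of Clarkson's sampling algorithms [Cla95]. The rounding in Corollary 1.2 is that of Dobzinski, Fu and Kleinberg [DFK10].

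**1.5 Intuitive explanation of the proofs** Suppose that each agent needs a bundle described by a root-to-leaf path in a private tree. At every level, a wrong turn leads all the agents to the same few edges. No agent can recognize a wrong turn by itself, and one round of communication resolves only logarithmically many levels.

This all-or-nothing valuation is not XOS. It becomes XOS if we add a large constant on nonempty bundles. But the hard part is then a negligible fraction of the benefit, and an approximation algorithm can ignore it.

A truthful mechanism cannot ignore it. We place a few such agents among many *plain* agents, each of which wants a long random list of edges. The mechanism must give a typical plain agent a fair fraction of its list. A short part of that list, which the mechanism cannot identify, spells out the agent's correct path. Hence the plain agent often receives a bundle that would solve its tree problem. Now remove this short part from its valuation, and add a reward for solving the tree problem. Truthfulness says that the agent must still solve the problem nearly as often, even though its valuation no longer reveals the solution. The large constant appears in both valuations and cancels.

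For the upper bound, we multiply the value of each bundle by an independent random factor close to 1. After this, at any prices at which no bundle is profitable, few bundles are close to being profitable. So we can lower all prices by a factor of about $1+\epsilon/\log\mathrm P$, ask for *all* the profitable bundles, and re-optimize. This process reaches an exact optimum, which is what VCG payments require.

**1.6 Outline of the rest of the paper** We analyze the tree problem in §2.1 and prove Theorem 1.1 in §2.2. We describe the perturbed program in §3.1, and prove Theorem 1.2 and Corollary 1.2 in §3.2.

## 2 A Lower Bound for Truthful Mechanisms

**2.1 A *hidden path* game** Fix positive integers $n$ and $w$. A *label* is a sequence of $w$ edges. For $d\ge1$, the game $G_d$ has $n$ players and is played on the complete binary tree of depth $d$. Every player holds a label for each node other than the root.

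The labels are drawn as follows. Choose a uniformly random leaf $\sigma$. The non-root nodes on the path to $\sigma$, including $\sigma$, are called *true*, and their siblings are called *traps*. At each trap, all players receive the same uniformly random label, independently for different traps. All other labels are uniform and independent.

A player sees only its own labels. These are uniform, mutually independent, and independent of $\sigma$.

The players communicate in rounds, with at most $2^\beta$ possible messages per player in each round. The referee then outputs numbers $x_{ie}\ge0$ with $\sum_ix_{ie}\le1$ for each edge $e$. Let $\Lambda_i$ be the set of edges in the label of player $i$ at $\sigma$. The *score* is
$$\frac1n\sum_{i=1}^n\min\Big\{1,\ \sum_{e\in\Lambda_i}x_{ie}\Big\}\ \in[0,1].$$
Let $\mathrm{val}(r,d)$ be the maximum expected score of a randomized $r$-round protocol for $G_d$.

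LEMMA 2.1. *If $b\ge1$ is an integer and $rb<D$, then*
$$\mathrm{val}(r,D)\le\frac wn+r\sqrt{n\beta/2^b}.$$

*Proof.* With no communication, $x$ is independent of the labels. Since $\Pr[e\in\Lambda_i]\le w/m$ and $\sum_{i,e}x_{ie}\le m$, we get $\mathrm{val}(0,d)\le w/n$ for all $d\ge1$. It is therefore enough to prove, for $r,d\ge1$, that
$$\mathrm{val}(r,d+b)\le\mathrm{val}(r-1,d)+\sqrt{n\beta/2^b}.\tag{2.1}$$

Take an optimal protocol for $G_{d+b}$, and fix its coins so that it is deterministic. We use the following notation.

- $J$ is the true node at depth $b$.
- $Z_i$ consists of the labels of player $i$ at depths at most $b$, and $Z=(Z_i)_i$.
- $X_i^j$ consists of its labels strictly below the depth-$b$ node $j$.
- $M_i$ is its first message, and $M=(M_i)_i$.
- $Y$ consists of $(X_i^J)_i$ and the part of the true path below $J$.

Then $Y$ is an instance of $G_d$ and is independent of $(J,Z)$. Given $(J,Z,Y)$, the labelings $X_i^j$ with $j\ne J$ are uniform and independent.

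We compare the real law of $(J,Z,Y,M)$ with an *ideal* law. In the ideal law, $(J,Z,Y)$ has its real distribution, and each $M_i$ is then drawn independently from its conditional law given $Z_i$ alone. In particular, $(J,Z,M)$ is independent of $Y$.

In the real law, the messages are also independent given $(J,Z,Y)$. When $J=j$, the message $M_i$ has its conditional law given $Z_i$ and $X_i^j$. The input of a single player is independent of $J$. Hence the relative entropy, in bits, of the real law with respect to the ideal law is
$$\sum_{i=1}^n2^{-b}\sum_jI(M_i;X_i^j\mid Z_i)\ \le\ 2^{-b}\sum_{i=1}^nI\big(M_i;(X_i^j)_j\mid Z_i\big)\ \le\ \frac{n\beta}{2^b}.$$
The first inequality holds because, for fixed $i$, the $X_i^j$ are independent given $Z_i$. By Pinsker's inequality, the two laws are within total variation distance $\sqrt{n\beta/2^b}$.

Now suppose that the players are given an instance $Y$ of $G_d$. They draw $(J,Z,M)$ from the ideal law with public coins, and place their inputs below $J$. Player $i$ privately draws $(X_i^j)_{j\ne J}$ uniformly among the choices for which its first message is $M_i$. If there is no such choice, it uses arbitrary labels. The players then run rounds $2,\dots,r$ of the protocol, taking $M$ as the first round.

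Under the real law, this private sampling gives exactly the conditional distribution of the remaining labels given $(J,Z,Y,M)$. Indeed, these labels are uniform and independent before we condition on $M$, and each $M_i$ constrains only those of player $i$. The simulated and real executions are thus within total variation distance $\sqrt{n\beta/2^b}$. The labels at $\sigma$ belong to $Y$, so the score is the same function in both games. This proves (2.1). ∎

**2.2 Our reduction to truthful mechanisms** We now prove Theorem 1.1. Set
$$w=\lceil16\alpha\ln(2D)\rceil,\qquad n=256\alpha(D+1)w,\qquad\lambda=64\alpha Dw.$$
Let $K=\lambda D$ in the XOS case, and $K=\lambda$ in the subadditive case. For a large enough constant $C$, the hypotheses of the theorem give
$$L\ge16\alpha K,\qquad k\ge32\alpha n,\qquad m\ge kL.\tag{2.2}$$

Draw a leaf $\sigma$ and labels for all $k$ agents as in $G_D$. The *head* of agent $i$ is the sequence of $Dw$ edges in its labels at the true nodes. Its *tail* is a further sequence of $L-Dw$ independent uniform edges. Together they form the *list* of agent $i$. This list consists of $L$ independent uniform edges. It is independent of $\sigma$ and of the labels and tails of all other agents.

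Let $\mathrm{head}_i(S)$ and $\mathrm{tail}_i(S)$ count, with multiplicity, the entries of the head and of the tail that lie in $S$. Let $h_i(S)=1$ if, for some leaf, $S$ meets the label of agent $i$ at every non-root node on the path to that leaf. Otherwise let $h_i(S)=0$. Agent $i$ has two possible valuations:
$$\begin{aligned}
\text{plain:}\quad&p_i(S)=K\cdot\mathbf 1[S\ne\emptyset]+\mathrm{tail}_i(S)+\mathrm{head}_i(S),\\
\text{tree:}\quad&t_i(S)=K\cdot\mathbf 1[S\ne\emptyset]+\mathrm{tail}_i(S)+\lambda h_i(S).
\end{aligned}$$
The valuation $p_i$ depends only on the multiset of entries of the list. The valuation $t_i$ is determined by the agent's labels and tail, without knowledge of $\sigma$.

PROPOSITION 2.1. *Both valuations are $L$-bounded and have integer values at most $3L$. They are XOS if $K=\lambda D$, and subadditive if $K=\lambda$.*

*Proof.* The function $h_i$ is monotone, and every minimal set $T$ with $h_i(T)=1$ has $1\le|T|\le D$. Together with $\lambda\le K\le L$, this gives the first statement.

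Both classes are closed under sums. The function $K\cdot\mathbf 1[S\ne\emptyset]$ is the maximum of the additive functions $K\cdot\mathbf 1[e\in S]$, so $p_i$ is XOS. It remains to consider
$$f(S)=K\cdot\mathbf 1[S\ne\emptyset]+\lambda h_i(S).$$
If $K=\lambda$, then $f$ takes values in $\{K,2K\}$ on nonempty sets, and so it is subadditive.

Let $K=\lambda D$. For each minimal $T$ as above, consider the additive function $(K+\lambda)|S\cap T|/|T|$. It equals $f(S)$ if $S\supseteq T$. Otherwise it is at most $(K+\lambda)(1-1/D)\le K$, and it vanishes on the empty set. Thus $f$ is the maximum of these functions and the functions $K\cdot\mathbf 1[e\in S]$. ∎

Fix a mechanism as in Theorem 1.1. For a set $Q$ of agents, let $v^Q$ be the profile in which the agents in $Q$ have their tree valuations and all others have their plain valuations. Independently of the labels and tails, choose a uniformly random set $Q$ of $n$ agents and a uniformly random $i\in Q$. Let $S$ be the random bundle that agent $i$ receives on the profile $v^{Q\setminus\{i\}}$, and let $S'$ be the one that it receives on $v^Q$.

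We first use the approximation ratio.

LEMMA 2.2. $\Pr[h_i(S)=1]\ge1/(32\alpha)$.

*Proof.* Condition on the set $Q\setminus\{i\}$. Then $i$ is uniform among the $k-n+1$ plain agents. Their lists contain $s=(k-n+1)L$ independent uniform entries, and $kL/2\le s\le m$. The expected number of distinct edges among these entries is at least
$$s-\binom s2\Big/m\ \ge\ \frac s2\ \ge\ \frac{kL}4.$$
Each such edge can be given to an agent that lists it. Hence the expected benefit of the mechanism is at least $kL/(4\alpha)$.

By (2.2), the terms $K\cdot\mathbf 1[S\ne\emptyset]$ of all agents contribute at most $kK\le kL/(16\alpha)$. The other terms of the tree agents contribute at most $2nL\le kL/(16\alpha)$. So the heads and tails of the plain agents contribute at least $kL/(8\alpha)$ in expectation.

Let $W=\mathrm{head}_i(S)+\mathrm{tail}_i(S)$. We have shown that $\mathbb EW\ge L/(8\alpha)$. Since $W\le L$, it follows that
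$$\Pr\big[W\ge L/(16\alpha)\big]\ge1/(16\alpha).$$

Now condition also on $i$, on the multiset of entries of its list, and on $S$. These determine $W$. The profile $v^{Q\setminus\{i\}}$ depends on this list only through the multiset, so the order of the list is still uniformly random. Suppose that $W\ge L/(16\alpha)$. Then the $w$ entries that form any one true label all lie outside $S$ with probability at most
$$\big(1-1/(16\alpha)\big)^w\le1/(2D).$$
With probability at least $1/2$, the bundle $S$ therefore meets all $D$ true labels, in which case $h_i(S)=1$. ∎

The next lemma is the only place where we use truthfulness.

LEMMA 2.3. $\Pr[h_i(S')=1]\ge1/(64\alpha)$.

*Proof.* Fix $\sigma$, the labels, the tails, $Q$ and $i$. The two profiles differ only in the valuation of agent $i$. Let $\pi$ and $\pi'$ be its expected payments on them. Truthfulness gives
$$\mathbb E\,p_i(S)-\pi\ge\mathbb E\,p_i(S')-\pi',\qquad\mathbb E\,t_i(S')-\pi'\ge\mathbb E\,t_i(S)-\pi.$$
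Add these inequalities and use $t_i-p_i=\lambda h_i-\mathrm{head}_i$. Since $0\le\mathrm{head}_i\le Dw$, we obtain
$$\lambda\,\mathbb E\,h_i(S')\ \ge\ \mathbb E\,(t_i-p_i)(S')\ \ge\ \mathbb E\,(t_i-p_i)(S)\ \ge\ \lambda\,\mathbb E\,h_i(S)-Dw.$$
Now average over what was fixed, and apply Lemma 2.2 and $Dw/\lambda=1/(64\alpha)$. ∎

Finally, we use the bounds on rounds and communication. Set
$$\beta=256\alpha B+1,\qquad b=\big\lceil\log_2\big(n\beta(256\alpha D)^2\big)\big\rceil=O(\log(\alpha DB)).$$

LEMMA 2.4. *If $rb<D$, then $\Pr[h_i(S')=1]\le3/(256\alpha)$.*

*Proof.* Fix $Q$, and run the mechanism on $v^Q$. Let $x_{je}$ be the probability that the bundle of agent $j$ contains $e$ under the resulting fractional allocation. Let $R$ be the set of edges in the labels of the traps. This set is the same for all agents, and $|R|\le Dw$.

The path to every leaf other than $\sigma$ contains a trap. Hence a bundle on which $h_j=1$ meets $R$ or $\Lambda_j$. By the capacity constraints on $R$,
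$$\Pr[h_i(S')=1]\ \le\ \frac{Dw}n+\mathbb E\Big[\frac1n\sum_{j\in Q}\min\Big\{1,\sum_{e\in\Lambda_j}x_{je}\Big\}\Big].\tag{2.3}$$

The players of $G_D$ can simulate this run by acting as the agents in $Q$. Their tails and the lists of the plain agents are independent of the instance of the game, so they can be drawn with public coins. The plain agents are then simulated publicly.

If a player is about to write more than $256\alpha B$ bits, it writes an abort symbol instead, and the referee outputs $x=0$. By Markov's inequality, an abort has probability at most $1/(256\alpha)$. Each player now has at most $2^\beta$ possible messages per round. Thus the expectation in (2.3) is at most $\mathrm{val}(r,D)+1/(256\alpha)$. Lemma 2.1 and $r\le D$ give
$$\Pr[h_i(S')=1]\le\frac{(D+1)w}n+D\sqrt{n\beta/2^b}+\frac1{256\alpha}\le\frac3{256\alpha}.\qquad∎$$

Since $3/256<1/64$, Lemmas 2.3 and 2.4 imply that $rb\ge D$. This proves Theorem 1.1.

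## 3 A Truthful Mechanism for Short Bundles

**3.1 A *perturbed* packing program** We call an admissible pair $j=(i,S)$ a *column*, and write $v_j=v_i(S)$. There are $d=m+k$ *rows*: one for each edge, with its capacity, and one for each agent, with capacity 1. Column $(i,S)$ uses the row of $i$ and the rows of the edges in $S$. Let $A$ be the resulting 0/1 matrix, and let $c$ be the vector of capacities. Then
$$\mathrm{OPT}=\max\Big\{\sum_jv_jx_j:\ Ax\le c,\ x\ge0\Big\}.$$
Either all values of columns are zero, or $\mathrm{OPT}\ge1$. For prices $y\in\mathbb R^d$, let $y(j)$ be the total price of the rows that $j$ uses. Set
$$N=\lceil\log_2\mathrm P\rceil,\qquad\rho=1+\frac\epsilon N,\qquad\tau=\frac\epsilon H,\qquad y_{\min}=\frac\epsilon{kd}.$$

For each column, the public coins give an independent integer $\nu_j\in\{0,\dots,N\}$ with $\Pr[\nu_j\ge s]=2^{-s}$ for $0\le s\le N$. Put $q_j=\rho^{\nu_j-N}$, so that $e^{-\epsilon}\le q_j\le1$.

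We replace the capacity constraints by a penalty. Define
$$g(y)=c\cdot y+\frac\tau2\|y\|_2^2,\qquad\Psi(\ell)=\max_{y\ge y_{\min}\mathbf 1}\big(\ell\cdot y-g(y)\big),\qquad F(x)=\sum_jq_jv_jx_j-\Psi(Ax).$$
The function $\Psi$ is convex, increasing and differentiable. Its gradient is the maximizing $y$, whose coordinate in row $a$ is
$$(\nabla\Psi(\ell))_a=\max\{y_{\min},\ (\ell_a-c_a)/\tau\}.\tag{3.4}$$
The penalty grows quadratically, so $F$ attains its maximum $F^*$ over $x\ge0$. Let
$$\mathcal Y=\{y\in[y_{\min},H]^d:\ y(j)\ge q_jv_j\text{ for every column }j\}.$$

LEMMA 3.1. *Let $x^*$ maximize $F$ over $x\ge0$, and let $y^*=\nabla\Psi(Ax^*)$. Then:*

1. *$y^*\in\mathcal Y$, and $y^*(j)=q_jv_j$ whenever $x_j^*>0$;*
2. *$Ax^*\le(1+\epsilon)c$;*
3. *$g(y)-g(y^*)\ge\frac\tau2\|y-y^*\|_2^2$ for all $y\in\mathcal Y$;*
4. *$\sum_jq_jv_jx_j^*\ge(1-2\epsilon)\mathrm{OPT}$.*

*Parts 1–3 also hold for any subfamily of the columns, with any values in $[0,H]$.*

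*Proof.* The optimality conditions say that $y^*(j)\ge q_jv_j$, with equality if $x_j^*>0$. Suppose that $y_a^*>y_{\min}$. By (3.4), row $a$ is used by some column $j$ with $x_j^*>0$, and so $y_a^*\le y^*(j)\le H$. This proves part 1. By (3.4) again, $(Ax^*)_a\le c_a+\tau H$, which proves part 2.

Let $\ell=Ax^*$. The point $y^*$ minimizes the $\tau$-strongly convex function $g(y)-\ell\cdot y$ over $y\ge y_{\min}\mathbf 1$. Therefore
$$g(y)-g(y^*)\ge\ell\cdot(y-y^*)+\frac\tau2\|y-y^*\|_2^2.$$
For $y\in\mathcal Y$ we have $\ell\cdot(y-y^*)=\sum_jx_j^*(y(j)-q_jv_j)\ge0$. This proves part 3.

For part 4, we may assume that $\mathrm{OPT}\ge1$. Let $x^\circ$ attain OPT. Since $Ax^\circ\le c$, equation (3.4) gives $\Psi(Ax^\circ)-\Psi(0)=y_{\min}\|Ax^\circ\|_1\le\epsilon$. Hence
$$\sum_jq_jv_jx_j^*\ \ge\ F^*+\Psi(0)\ \ge\ F(x^\circ)+\Psi(0)\ \ge\ e^{-\epsilon}\mathrm{OPT}-\epsilon\ \ge\ (1-2\epsilon)\mathrm{OPT}.\qquad∎$$

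**3.2 Our distributed mechanism** Let $T$ be the least integer such that
$$2dkH\rho^{-T}<\frac\tau2\big((1-1/\rho)\,y_{\min}\big)^2.\tag{3.5}$$
Since $N\le m+\log_2k+1$, we have $T=O(\epsilon^{-1}\log\mathrm P\cdot\log(mkH/\epsilon))$. The mechanism is given in Figure 2 and takes $T+1$ rounds. The prices are determined by the blackboard, so they need not be communicated.

> **Runs.** Carry out $k+1$ runs in parallel, with the same factors $q_j$. The main run includes all agents. For each $i$, run $i$ omits agent $i$ and its columns. Each run proceeds as follows.
>
> - **Initialize:** Set $y^0=H\mathbf 1$.
> - For $t=0,\dots,T$ do:
>   1. Each agent posts every one of its columns $j$ with $q_jv_j>y^t(j)/\rho$, together with $v_j$. Malformed posts and values outside $[0,H]$ are ignored.
>   2. Let $y^{t+1}$ minimize $g$ over all $y\in[y_{\min},H]^d$ that satisfy $y\ge y^t/\rho$, and $y(j)\ge q_jv_j$ for the columns just posted.
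> - Maximize $F$ over the vectors $x\ge0$ supported on the columns posted at time $T$, using the posted values.
>
> **Outcome.** Let $x$ be the maximizer found in the main run, and let $F_{-i}$ be the maximum found in run $i$. For each column $j=(i,S)$, agent $i$ receives $S$ with probability $q_jx_j/(1+\epsilon)$. With the remaining probability it receives nothing. It pays
> $$\frac1{1+\epsilon}\Big(F_{-i}-\sum_{j\text{ not a column of }i}q_jv_jx_j+\Psi(Ax)\Big).$$

Figure 2: A truthful distributed mechanism.

By part 2 of Lemma 3.1, the outcome is a fractional allocation whatever the agents post. The next two lemmas apply to any one run whose participants follow the protocol. In them, $F$ and $\mathcal Y$ refer to the columns of that run.

LEMMA 3.2. *The run finds an exact maximizer of $F$.*

*Proof.* Fix $x^*$ and $y^*$ as in Lemma 3.1. A column that is not posted at time $t$ satisfies $y(j)\ge q_jv_j$ for all $y\ge y^t/\rho$. So $y^{t+1}$ minimizes $g$ over $\mathcal Y\cap\{y\ge y^t/\rho\}$. Since $y^0\in\mathcal Y$ as well, all the iterates lie in $\mathcal Y$.

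The point $y^t/\rho+(1-1/\rho)y^*$ belongs to $\mathcal Y$ and is at least $y^t/\rho$. The convexity of $g$ now gives
$$g(y^{t+1})-g(y^*)\le\frac{g(y^t)-g(y^*)}\rho.$$
Also, $g(y^0)\le2dkH$ and $g(y^*)\ge0$. By (3.5) and part 3 of Lemma 3.1,
$$\|y^T-y^*\|_2<(1-1/\rho)\,y_{\min}.$$
It follows that $y^*>y^T/\rho$ in every coordinate. If $x_j^*>0$, then $q_jv_j=y^*(j)>y^T(j)/\rho$, so column $j$ is posted at time $T$. Thus $x^*$ is feasible for the final maximization. ∎

Let $V(y)$ be the number of columns with $q_jv_j>y(j)$. The number of columns posted at time $t$ is $V(y^t/\rho)$. The prices depend on the random factors, so we bound this number uniformly over $\mathcal Y$.

LEMMA 3.3. *For every fixed profile of valuations,*
$$\mathbb E\max_{y\in\mathcal Y}V(y/\rho)=O\big(d\log(mkH/\epsilon)\big).$$

*Proof.* For fixed $y$, the variable $V(y)$ is a sum of independent indicators. Let $\mu(y)$ be its mean. Then $\Pr[V(y)=0]\le e^{-\mu(y)}$ and $\mathbb E\,2^{V(y)}\le e^{\mu(y)}$.

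For every integer $s$ we have $\Pr[\nu_j\ge s-1]\le2\Pr[\nu_j\ge s]+2^{-N}$. Summing over at most $2^N$ columns gives
$$\mu(y/\rho)\le2\mu(y)+1.\tag{3.6}$$

Let $\Gamma$ be the grid of vectors whose coordinates have the form $y_{\min}\rho^s$, with $s$ an integer and $0\le s\le\lceil\log_\rho(H/y_{\min})\rceil$. Every $y\in\mathcal Y$ can be rounded up to some $y'\in\Gamma$ with $y\le y'\le\rho y$. Then $V(y')=0$ and $V(y/\rho)\le V(y'/\rho^2)$.

Fix $y'\in\Gamma$ and $M>0$. If $\mu(y')\ge M/20$, then $\Pr[V(y')=0]\le e^{-M/20}$. Otherwise, two applications of (3.6) give $\mu(y'/\rho^2)\le M/5+3$, and so
$$\Pr[V(y'/\rho^2)\ge M]\le e^{M/5+3}\,2^{-M}\le e^{3-M/20}.$$
A union bound over the grid yields
$$\Pr\Big[\max_{y\in\mathcal Y}V(y/\rho)\ge M\Big]\le|\Gamma|\,e^{3-M/20}.$$
The lemma follows because $\ln|\Gamma|=O(d\log(mkH/\epsilon))$. ∎

LEMMA 3.4. *For every outcome of the public coins, following the protocol is a best response when the other agents follow it. When all agents follow it, payments and utilities are nonnegative.*

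*Proof.* Let agent $i$ use any strategy, and let the others follow the protocol. Agent $i$ has no influence on $F_{-i}$. The other agents post their true values. Hence the expected value of its bundle minus its payment is
$$\frac{F(x)-F_{-i}}{1+\epsilon},$$
where $F$ is evaluated with the true values of all agents. This is at most $(F^*-F_{-i})/(1+\epsilon)$. By Lemma 3.2, the agent attains this bound by following the protocol.

The bound is nonnegative because $F^*\ge F_{-i}$. Let $x_{-i}$ be obtained from $x$ by setting the columns of $i$ to zero. Since $\Psi$ is increasing, the payment is at least $(F_{-i}-F(x_{-i}))/(1+\epsilon)$. This is nonnegative by Lemma 3.2 applied to run $i$. ∎

By Lemmas 3.1 and 3.2, the benefit is at least $\frac{1-2\epsilon}{1+\epsilon}\mathrm{OPT}\ge(1-3\epsilon)\mathrm{OPT}$. Lemma 3.3 bounds the communication in each of the $k+1$ runs, and Lemma 3.4 gives the incentive properties. This proves Theorem 1.2.

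*Proof of Corollary 1.2.* We follow [DFK10]. Let $s=\lceil\log_2m\rceil+3$, and let $U$ contain each edge independently with probability $1/s$. Define the proxy valuation $\tilde v_i(S)=s\cdot\mathbb E\,v_i(S\cap U)$. Splitting $S$ at random into $s$ parts and using subadditivity shows that $\tilde v_i\ge v_i$, and clearly $\tilde v_i\le s\,v_i$. The proxy values are rationals of polynomial length.

Apply Theorem 1.2 to the proxies, with $\epsilon=1/4$ and all bundles of at most $L$ edges. Since the $v_i$ are $L$-bounded, the resulting fractional allocation $z$ has proxy benefit at least a quarter of the true optimum.

The referee draws bundles $S_i$ independently from $z$. Call the draw *good* if no edge lies in more than $s$ of them. Fix $i$. The number $X$ of other agents that draw a given edge is a sum of independent indicators with mean at most 1. Hence $\mathbb E\,2^X\le3$, and $\Pr[X\ge s]\le3\cdot2^{-s}\le1/(2m)$. It follows that
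$$\gamma_{i,S}=\Pr[\text{good}\mid S_i=S]\ge1/2.$$

If the draw is not good, nothing is allocated. Otherwise each edge, independently of the other edges, goes to at most one of the agents that drew it, and to each of them with probability exactly $1/s$. Agent $i$ then keeps all its edges with probability $1/(2\gamma_{i,S_i})$, and otherwise gets nothing.

Whatever $z$ is, the expected true value of agent $i$ is exactly $1/(2s)$ times its proxy value under $z$. Dividing the payments by $2s$ therefore preserves truthfulness in expectation. The approximation ratio is at most $8s=O(\log m)$, and no further round is needed. ∎

## 4 Conclusions and Open Questions

With polynomial communication and a polylogarithmic approximation ratio, truthfulness raises the convergence time for XOS agents from logarithmic to nearly linear in the number of agents. For $L$-bounded subadditive agents with polynomially bounded values, the truthful convergence time is $\tilde\Theta(L)$.

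For XOS agents, our bounds in terms of $L$ are $\tilde\Omega(\sqrt L)$ and $\tilde O(L)$, and we leave this gap open. Our lower bound also does not cover submodular agents, because adding a constant on nonempty bundles does not make the tree valuation submodular. Finally, it is open whether Theorem 1.2 can be achieved with polynomial local computation, on a billboard that shows only edge totals as in [AKR07].
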